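# Universal Ritz Values of Kernel Krylov Subspace Methods for Dynamical Systems with Random Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Arnoldi and shift-invert Arnoldi methods of Hashimoto et al. (2020) estimate a Perron-Frobenius operator from one noisy trajectory. Their $S+1$ Krylov vectors are kernel mean embeddings, each averaged over $N$ observations. For a mixing system these vectors all have the same limit, so the output is decided by their fluctuations. We determine where the eigenvalues of the estimate go when $N\to\infty$ and then $S\to\infty$. We assume that the transition operator is a Hilbert-Schmidt strict contraction on functions of mean zero. For the Arnoldi method and for real shifts, the eigenvalues in the open unit disc converge in law to the zeros of a power series with independent standard Gaussian coefficients. This limit depends neither on the dynamics, nor on the noise, nor on the kernel. Complex shifts give an elliptic version of the same series. In particular, no eigenvalue of the transition operator other than $1$ is approximated. The Hilbert-Schmidt class in the limit theorem cannot be replaced by any larger Schatten class. A regularized matrix built from the same vectors does recover the spectrum.

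## 1 Introduction

The eigenvalues of a transfer operator describe the decay rates and frequencies of a dynamical system. Kernel methods estimate them by representing the operator in a reproducing kernel Hilbert space (RKHS) (Kawahara, 2016; Klus et al., 2020). For systems with random noise, Hashimoto et al. (2020) proposed two Krylov subspace methods that need only one trajectory. They sort the observations by their time index modulo $S+1$, average the feature vectors in each class, and use the averages as a Krylov sequence. They also suggested using the eigenvalues of the resulting matrix, which we call Ritz values, to study long-term behavior.

For a mixing system, however, every class has the same limiting distribution. The limiting Krylov subspace then has dimension one, whereas the existing convergence analysis requires it to become dense. This does not settle what the methods compute. Orthogonalization magnifies the differences between the averages, and these differences still carry the temporal correlations of the system. It is therefore natural to ask: *where do the Ritz values go, and do any of them find the eigenvalues of the system?*

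In this paper, we answer this question. Inside the unit disc, the Ritz values of the Arnoldi method converge in law to the zeros of
$$\zeta_0+\zeta_1z+\zeta_2z^2+\cdots,$$
where the $\zeta_t$ are independent standard real Gaussian variables. Many spectral estimators are known to place most of their eigenvalues near the unit circle. Our result describes the individual eigenvalues that stay away from the circle, which are the ones that look meaningful in a plot, and shows that they are spurious too. The main step is to show that every block of fixed size in the inverse Gram matrix is asymptotically invariant under rotations. This step needs no condition on the decay of the eigenvalues of the kernel, so it covers the Gaussian and Laplacian kernels alike.

Section 2 recalls the operators and the two methods. Section 3 computes the limit $N\to\infty$. Section 4 proves the main theorem and its sharpness, and Section 5 compares it with earlier work. Section 6 shows that regularization recovers the spectrum, and Section 7 lists what remains open. Lemmas stated without proof are proved in Appendix A.

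**Notations.** Bold letters are used for finite vectors and matrices. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_2$ for the Hilbert-Schmidt norm, $\varLambda(\cdot)$ for the spectrum, and $\mathbb D$ for the open unit disc. The relations $A=O_P(B)$ and $A=o_P(B)$ mean that $A/B$ is bounded in probability and tends to zero in probability, respectively. They are uniform over deterministic choices of indices and subspaces, except for quantities declared to be fixed. Constants $c>0$ may change from line to line and do not depend on $S$, $n$ or $N$. Table 1 collects the recurring symbols.

*Table 1: Recurring symbols*

| Symbol | Meaning |
|---|---|
| $\pi$, $T$ | Invariant law, and transition operator on $L^2_0(\pi)$ |
| $S$, $m$, $N$ | Krylov dimension, $m=S+1$, and number of observations per average |
| $\mathbf e_0,\dots,\mathbf e_S$ | Standard basis of $\mathbb R^m$ |
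| $\mathcal E$, $\mathbf P$ | Vectors in $\mathbb R^m$ with zero sum, and the orthogonal projection onto them |
| $\mathbf U$ | Cyclic shift $\mathbf e_t\mapsto\mathbf e_{t-1}$ |
| $\Delta(\mathbf H)$ | Largest minus smallest eigenvalue of a symmetric matrix $\mathbf H$ |

## 2 Background

### 2.1 Transfer operators

Let $\mathcal X$ be $\mathbb R^d$ or a torus, and consider
$$x_{t+1}=h(x_t)+\xi_t,$$
where $h$ is a Borel map and the $\xi_t$ are i.i.d. and independent of the past. Throughout, $k$ is a real, bounded, continuous and $c_0$-universal kernel, with RKHS $\mathcal H_k$ and feature map $\phi$. The embedding $\Phi(\mu)=\int\phi\,d\mu$ is then injective on finite signed measures (Sriperumbudur et al., 2011). The Perron-Frobenius operator $K$ sends $\Phi(\mu)$ to the embedding of the measure obtained from $\mu$ after one step.

We take $\{x_t\}$ to be stationary, with a marginal law $\pi$ of infinite support. Let $L^2_0(\pi)$ be the space of square-integrable functions of mean zero. For $f$ in this space, put
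$$Tf(x)=\mathbb Ef(h(x)+\xi_0),\qquad Jf=\int f\phi\,d\pi .$$
The operator $J$ is injective and Hilbert-Schmidt, and $KJ=JT^*$. Thus, when $T$ is compact, its nonzero eigenvalues are eigenvalues of $K$.

**Assumption 1.** *(a) $\varrho:=\|T\|<1$. (b) $T$ is Hilbert-Schmidt.*

Apart from this assumption, the proofs use only the stationarity and the Markov property of $\{x_t\}$. The assumption needs no smoothness of $h$.

**Lemma 2.** *An invariant law exists and Assumption 1 holds in each of the following cases.*

1. *$\mathcal X$ is a torus, and the noise has a square-integrable density that is bounded away from zero.*
2. *$\mathcal X=\mathbb R^d$, the noise is nondegenerate Gaussian, and $h(x)-\mathbf Ax$ is bounded for some matrix $\mathbf A$ of spectral radius less than one.*

### 2.2 Krylov subspace methods with averaged data

The methods of Hashimoto et al. (2020, Section 4) start from
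$$v_t=\frac1N\sum_{i=0}^{N-1}\phi(x_{t+im}),\qquad t=0,\dots,S.$$
In the Arnoldi method, the estimate $\tilde{\mathbf K}_{S,N}$ represents the operator on $\operatorname{Span}\{v_0,\dots,v_{S-1}\}$ that sends $v_t$ to the orthogonal projection of $v_{t+1}$.

The shift-invert method uses $w_j=\sum_{t=0}^j\binom jt(-1)^t\gamma^{j-t}v_t$. Let $\tilde{\mathbf L}$ represent the operator on $\operatorname{Span}\{w_1,\dots,w_S\}$ that sends $w_j$ to the orthogonal projection of $w_{j-1}$. The estimate is $\tilde{\mathbf K}_{S,N}=\gamma\mathbf I-\tilde{\mathbf L}^{-1}$.

We consider fixed shifts with $|\gamma|>1$, which include the values $1+\mathrm i$ and $1.25$ used in that paper. We let $\gamma=\infty$ stand for the Arnoldi method.

**Definition 3.** *The Ritz values are the eigenvalues of $\tilde{\mathbf K}_{S,N}$, counted with multiplicity.*

One formula describes both methods. Put $V=[v_0,\dots,v_S]$ and $\mathbf G=V^*V$, and let
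$$\eta=1/\bar\gamma,\qquad \mathbf u=(\eta^{S-t})_{t=0}^S .$$
For the Arnoldi method, $\mathbf u=\mathbf e_S$. We identify a vector $\mathbf p\in\mathbb C^m$ with the polynomial $p(z)=\sum_tp_tz^t$.

**Lemma 4.** *Suppose that $\mathbf G$ is invertible and that the polynomial $\mathbf G^{-1}\mathbf u$ has degree $S$. Then $\tilde{\mathbf K}_{S,N}$ is well defined, and the Ritz values are the zeros of this polynomial.*

### 2.3 Gaussian power series and Gaussian estimates

Let $\zeta_t,\zeta_t'$ be independent standard real Gaussian variables. For $0\le\tau\le1$, define
$$F_\tau(z)=\sum_{t\ge0}(\zeta_t+\mathrm i\tau\zeta'_t)z^t,\qquad z\in\mathbb D .$$
The real zeros and the nonreal zeros of $F_0$ form Pfaffian point processes (Forrester, 2010; Matsumoto and Shirai, 2013). The zeros of $F_1$ form a determinantal process (Peres and Virág, 2005). Convergence of point processes in $\mathbb D$ refers to the vague topology.

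We will use three elementary estimates.

**Lemma 5.** *Fix $\kappa\ge1$ and $r\ge2$.*

*(a) Let $y$ be a Gaussian vector or sequence with arbitrary mean and covariance at least $\kappa^{-1}I$. If $H\ge0$ is nonzero and of trace class, then $\mathbb P(y^\top Hy\le\epsilon\operatorname{tr}H)\le c\sqrt\epsilon$.*

*(b) There is $b=b(\kappa)\geq 1$ with the following property. Let $\mathbf y_1,\mathbf y_2,\ldots\in\mathbb R^n$ be centered and jointly Gaussian, with joint covariance between $\kappa^{-1}I$ and $\kappa I$. Let $a_i\ge0$ have finite sum $a$ and maximum $a_*$, and put $\mathbf A=\sum_ia_i\mathbf y_i\mathbf y_i^\top$. With probability at least $1-2e^{-n}$,*
$$\|\mathbf A\|\le b(a+na_*),\qquad\text{and}\qquad \mathbf A\ge\frac a{2\kappa}\mathbf I\ \text{ if }a\ge bna_* .$$

*(c) Let $\mathbf H\ge0$ be a random $r\times r$ matrix whose law is invariant under orthogonal conjugation, with $\Delta(\mathbf H)>0$ almost surely. For all real unit vectors $\mathbf a,\mathbf b$,*
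$$\mathbb P\big(|\mathbf a^\top\mathbf H\mathbf b|\le\epsilon\Delta(\mathbf H)\big)\le c\epsilon^{1/8},\qquad \mathbb P\big(\mathbf a^\top\mathbf H\mathbf a\le\epsilon\|\mathbf H\|\big)\le c\sqrt\epsilon .$$

## 3 Large-Data Limit of the Krylov Vectors

Let $\Pi$ be the orthogonal projection of $\mathcal H_k$ onto $\Phi(\pi)^\perp$. The operator $\Pi J$ is injective, since $Jf=a\Phi(\pi)$ implies that $f$ is the constant $a$, and hence zero. Take a singular value decomposition
$$\Pi Jf_i=\sigma_i^{1/2}\psi_i,\qquad \sigma_1\ge\sigma_2\ge\dots>0,\qquad\sum_i\sigma_i<\infty .$$
We identify $L^2_0(\pi)$ with $\ell^2$ through the orthonormal basis $\{f_i\}$. Put $C=\operatorname{diag}(\sigma_i)$ and $s_j=\sum_{i>j}\sigma_i$.

By a *Gaussian array* we mean a centered, jointly Gaussian real matrix $X$ with finitely many columns and rows $\mathbf g_1^\top,\mathbf g_2^\top,\dots$. Its Gram matrix is
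$$\boldsymbol\Gamma=X^\top CX=\sum_i\sigma_i\mathbf g_i\mathbf g_i^\top .$$
The array associated with the system has rows in $\mathcal E$, and its covariance on $\ell^2\otimes\mathcal E$ is
$$\Sigma=I+\sum_{l\ge1}(W^l+W^{*l}),\qquad W=T\otimes\mathbf U. \tag{1}$$
Summing the series gives $\Sigma=(I-W^*)^{-1}(I-W^*W)(I-W)^{-1}$. Therefore
$$\kappa^{-1}I\le\Sigma\le\kappa I \tag{2}$$
for $\kappa\ge(1+\varrho)/(1-\varrho)$. In particular, any $S$ rows are almost surely linearly independent. Inverting the product gives
$$\Sigma^{-1}=I+A_{-1}\otimes\mathbf U^{-1}+A_0\otimes\mathbf I+A_1\otimes\mathbf U, \tag{3}$$
where $A_1=A_{-1}^*=-T(I-T^*T)^{-1}$ and $A_0=(I-T^*T)^{-1}-I-A_1T^*$. These three operators do not depend on $S$. They are Hilbert-Schmidt if $T$ is.

**Proposition 6.** *Suppose that Assumption 1(a) holds, and fix $S$. As $N\to\infty$, the matrix $\mathbf G$ is invertible with probability tending to one, and $N^{-1}\mathbf G^{-1}\mathbf u$ converges in law to*
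$$\mathbf p:=\boldsymbol\Gamma^{-1}\mathbf P\mathbf u. \tag{4}$$

**Proof.** The blocks $(x_{im},\dots,x_{im+S})$ form a stationary Markov chain whose transition operator has norm at most $\varrho$ on functions of mean zero. Its Poisson equation is thus solvable in $L^2$, and every centered square-integrable function of the chain satisfies the central limit theorem (Gordin and Lifšic, 1978). Put $G_{t,N}=\sqrt N(v_t-\Phi(\pi))$. For real $\psi\in\mathcal H_k$,
$$\mathbb E\langle G_{t,N},\psi\rangle^2\le\kappa\|J^*\psi\|^2 .$$
The right side is summable over an orthonormal basis, which gives tightness. Hence $(G_{t,N})_t$ converges in law to a Gaussian vector $(G_t)_t$ in $\mathcal H_k^m$.

We have $\Pi\phi(x)=\sum_i\sigma_i^{1/2}f_i(x)\psi_i$ for $\pi$-almost every $x$. It follows that $\Pi G_t=\sum_i\sigma_i^{1/2}X_{it}\psi_i$, where
$$\mathbb EX_{is}X_{jt}=\sum_{l\equiv t-s\ (\mathrm{mod}\ m)}\mathbb Ef_i(x_0)f_j(x_l).$$
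After the rows are projected onto $\mathcal E$, this is the covariance (1).

Let $\mathbf D_N=\mathbf I-\mathbf P+\sqrt N\mathbf P$. The map $V\mathbf D_N$ converges in law to the map $V_\infty$ that sends $(1,\dots,1)$ to $m\Phi(\pi)$ and sends $\mathbf a\in\mathcal E$ to $\sum_ta_tG_t$. The Schur complement of $V_\infty^*V_\infty$ on $\mathcal E$ is the Gram matrix of $\Pi V_\infty|_{\mathcal E}$, which is $\boldsymbol\Gamma$. So $V_\infty^*V_\infty$ is almost surely invertible, and
$$N^{-1}\mathbf G^{-1}=N^{-1}\mathbf D_N(\mathbf D_N\mathbf G\mathbf D_N)^{-1}\mathbf D_N$$
converges in law to $\mathbf P(V_\infty^*V_\infty)^{-1}\mathbf P=\boldsymbol\Gamma^{-1}\mathbf P$. ∎

## 4 Universality of the Ritz Values

The following theorem is our main result.

**Theorem 7.** *Suppose that Assumption 1 holds. For every sufficiently large $S$, the Ritz values converge in law as $N\to\infty$ to a random multiset $\mathcal Z_S$ of $S$ points, one of which is $1$. As $S\to\infty$, the following hold.*

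*(i) For the Arnoldi method, and for the shift-invert method with real $\gamma$, the process $\mathcal Z_S\cap\mathbb D$ converges in law to the zeros of $F_0$.*

*(ii) For nonreal $\gamma$, every subsequence has a further subsequence along which $\mathcal Z_S\cap\mathbb D$ converges in law to the zeros of $F_\tau$. Here $\tau\in[0,1]$ may be random, and is independent of the $\zeta_t$ and $\zeta'_t$.*

*(iii) In both cases, the normalized counting measure of $\mathcal Z_S$ converges weakly in probability to the uniform law on the unit circle.*

**Corollary 8.** *Under Assumption 1, both methods satisfy*
$$\lim_{\epsilon\to0}\ \limsup_{S\to\infty}\ \mathbb P\big(\operatorname{dist}(\mathcal Z_S,\varLambda(T))\le\epsilon\big)=0,$$
*where $\operatorname{dist}$ is the smallest distance between a point of one set and a point of the other.*

**Proof.** The set $\varLambda(T)$ is a countable compact subset of $\mathbb D$. If the claim failed, some subsequential limit $F_\tau$ would vanish at a point of $\varLambda(T)$ with positive probability. But $F_\tau(\lambda)\ne0$ almost surely for each fixed $\lambda$, because $\zeta_0$ has a density. ∎

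We prove the theorem in Subsections 4.1–4.3. Subsection 4.4 identifies $\tau$ for kernels with polynomial eigenvalue decay, and Subsection 4.5 treats sharpness.

### 4.1 Residual operators

Call a Gaussian array with $n$ columns *admissible* if its covariance satisfies (2) and $\|\Sigma-I\|_2^2\le\kappa n$, where $\kappa$ is fixed. The array (1) is admissible after enlarging $\kappa$, because $\|\Sigma-I\|_2\le2\sqrt S\,\|T\|_2/(1-\varrho)$.

The *residual operator* of an array $X$ is
$$M=M(X)=C-CX\boldsymbol\Gamma^{-1}X^\top C .$$
Its quadratic form is $y^\top My=\min_{\mathbf w}\|C^{1/2}(y-X\mathbf w)\|^2$, which makes sense whenever $C^{1/2}y\in\ell^2$. Adding a column to $X$ decreases $M$ by a positive operator of rank one. By interlacing, the eigenvalues of $M$ satisfy
$$\sigma_{i+n}\le\lambda_i(M)\le\sigma_i. \tag{5}$$
Put $\beta(M)=\operatorname{tr}M/\|M\|_2\ge1$.

The next lemma shows that no fixed observable contributes a noticeable part of the residual. This is what removes the dynamics from the limit.

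**Lemma 9.** *For admissible arrays, as $n\to\infty$,*
$$M_{ii}=o_P(\|M\|_2)\quad\text{for each fixed }i,\qquad\text{and}\qquad\beta(M)=o_P(n).$$

**Proof.** Let $\mathcal I$ be a finite set of rows, and let $\boldsymbol\Gamma_{-\mathcal I}$ be the Gram matrix with these rows omitted. The Woodbury identity gives
$$M_{\mathcal I\mathcal I}=\big(C_{\mathcal I}^{-1}+X_{\mathcal I}\boldsymbol\Gamma_{-\mathcal I}^{-1}X_{\mathcal I}^\top\big)^{-1}. \tag{6}$$
For $\mathcal I=\{i,j\}$ and $\mathbf H=\boldsymbol\Gamma_{-\mathcal I}^{-1}$, this implies
$$\frac{M_{ii}}{M_{jj}}=\frac{\sigma_j^{-1}+\mathbf g_j^\top\mathbf H\mathbf g_j}{\sigma_i^{-1}+\mathbf g_i^\top\mathbf H\mathbf g_i}. \tag{7}$$
Given the rows outside $\mathcal I$, the vector $\mathbf g_i$ has covariance at least $\kappa^{-1}\mathbf I$. Lemma 5(a) therefore gives $\operatorname{tr}\mathbf H=O_P(\mathbf g_i^\top\mathbf H\mathbf g_i)$. We will find a deterministic set $\mathcal J$, with $|\mathcal J|\to\infty$, on which the numerator of (7) is $O_P(\operatorname{tr}\mathbf H)$.

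Let $\nu$ be the least integer in $[0,n/2]$ such that $s_\nu\ge bn\sigma_{\nu+1}$. If there is none, put $\nu=\lfloor n/2\rfloor$. In either case $\nu\to\infty$, because all $\sigma_j$ are positive. Moreover,
$$\sigma_j^{-1}\le bn/s_\nu\qquad(1\le j\le\nu).$$
Choose $n-\nu$ orthonormal vectors $\mathbf a$ orthogonal to the first $\nu$ rows. Each satisfies $\mathbf a^\top\boldsymbol\Gamma^{-1}\mathbf a\ge1/(\mathbf a^\top\boldsymbol\Gamma\mathbf a)$. Summing and using the Cauchy-Schwarz inequality, we get
$$\operatorname{tr}\mathbf H\ge\operatorname{tr}\boldsymbol\Gamma^{-1}\ge\frac{(n-\nu)^2}{\sum_{l>\nu}\sigma_l\|\mathbf g_l\|^2}.$$
The denominator has expectation at most $\kappa ns_\nu$. Hence $n/s_\nu=O_P(\operatorname{tr}\mathbf H)$, and so $\sigma_j^{-1}=O_P(\operatorname{tr}\mathbf H)$ for $j\le\nu$. For the other term in the numerator, we distinguish two cases.

*Case 1: $s_\nu\ge bn\sigma_{\nu+1}$.* Take $\mathcal J=\{1,\dots,\nu\}\setminus\{i\}$, with $n$ so large that $i\le\nu$. Lemma 5(b), applied to the rows after $\nu$, gives $\|\mathbf H\|=O_P(1/s_\nu)$. Thus $\mathbf g_j^\top\mathbf H\mathbf g_j=O_P(n/s_\nu)=O_P(\operatorname{tr}\mathbf H)$.

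*Case 2: otherwise.* Now $\nu=\lfloor n/2\rfloor$. Let $\mathcal J$ consist of those $j\le\nu$, $j\ne i$, for which the $j$th block row of $\Sigma-I$ has squared Hilbert-Schmidt norm at most $6\kappa$. Admissibility gives $|\mathcal J|\ge\nu-n/6-1$. For $j\in\mathcal J$, the conditional mean $\bar{\mathbf g}_j$ of $\mathbf g_j$ given the rows outside $\mathcal I$ satisfies
$$\mathbb E\|\bar{\mathbf g}_j\|^2=\operatorname{tr}\big(\Sigma_{j,-\mathcal I}\,\Sigma_{-\mathcal I,-\mathcal I}^{-1}\,\Sigma_{-\mathcal I,j}\big)\le6\kappa^2 .$$
The vector $\mathbf g_j-\bar{\mathbf g}_j$ is independent of $\mathbf H$ and has covariance at most $\kappa\mathbf I$. Since $\|\mathbf H\|\le\operatorname{tr}\mathbf H$, we again obtain $\mathbf g_j^\top\mathbf H\mathbf g_j=O_P(\operatorname{tr}\mathbf H)$.

Thus, for each $\epsilon>0$, there is $L$ such that $\mathbb P(M_{ii}>LM_{jj})\le\epsilon$ for all large $n$ and all $j\in\mathcal J$. By Markov's inequality, with probability at least $1-2\epsilon$, at least half of these indices satisfy $M_{jj}\ge M_{ii}/L$. On this event $\|M\|_2^2\ge|\mathcal J|M_{ii}^2/(2L^2)$. This proves the first claim.

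For the second claim, (5) gives
$$\operatorname{tr}M\le\sqrt{2n}\,\|M\|_2+s_{2n},\qquad\|M\|_2\ge\sqrt n\,\sigma_{2n}.$$
If $s_{2n}<bn\sigma_{2n+1}$, then $\beta(M)\le c\sqrt n$. Otherwise, Lemma 5(b) and (6) with $\mathcal I=\{1\}$ give $1/M_{11}=O_P(n/s_{2n})$. Then $s_{2n}=O_P(nM_{11})=o_P(n\|M\|_2)$ by the first claim. ∎

We record a consequence. The operator $\hat M=M/\|M\|_2$ satisfies $0\le\hat M\le I$, so $\|\hat Mf_i\|^2\le\hat M_{ii}=o_P(1)$. Truncating to finitely many coordinates shows that
$$\|\hat My\|=o_P(1),\qquad\|\hat M\Theta\|_2=o_P(1),\qquad\operatorname{tr}(\hat M\Theta)=o_P(1). \tag{8}$$
Here $y$ is any tight family of random vectors in $\ell^2$, possibly dependent on $M$, and $\Theta$ ranges over a compact set of Hilbert-Schmidt operators.

### 4.2 Asymptotic isotropy of the inverse Gram matrix

We return to the array (1). A block of $\boldsymbol\Gamma^{-1}$ may be nearly scalar or nearly of rank one, depending on the kernel. To cover both situations, we measure errors against the spread of its eigenvalues.

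**Proposition 10.** *Suppose that Assumption 1 holds, and fix $r\ge2$. Let $\mathcal D\subset\mathcal E$ be a deterministic subspace of dimension $r$, and let $\mathbf H$ be the compression of $\boldsymbol\Gamma^{-1}$ to $\mathcal D$. On the same probability space there is a positive definite matrix $\mathbf H^0$, whose law is invariant under orthogonal conjugation, such that $\Delta:=\Delta(\mathbf H^0)>0$ almost surely and*
$$\|\mathbf H-\mathbf H^0\|=o_P(\Delta),\qquad\|\mathbf H^0\|=o_P(S\Delta) \tag{9}$$
*as $S\to\infty$. Moreover, there are $c,\alpha>0$, independent of $S$ and $\mathcal D$, such that every Borel set $\mathcal B$ satisfies*
$$\mathbb P(\mathbf H\in\mathcal B)\le c\,\mathbb P(\mathbf H^0\in\mathcal B)^\alpha. \tag{10}$$

**Proof.** *Step 1: construction.* Extend an orthonormal basis of $\mathcal D$ to one of $\mathcal E$, and write $X=[X_1,X_2]$ accordingly. Let $\Omega_{11},\Omega_{12}$ be the corresponding blocks of $\Sigma^{-1}$. Gaussian conditioning gives
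$$X_1=Z+Y,\qquad Y=\Theta Z-\Omega_{11}^{-1}\Omega_{12}X_2,\qquad\Theta=\Omega_{11}^{-1/2}-I,$$
where $Z$ has independent standard Gaussian entries and is independent of $X_2$. In this formula, operators act on arrays through their entries.

By (3), each of $\Omega_{11}-I$ and $\Omega_{12}$ is a sum of three terms $A_l\otimes\mathbf B_l$, where the $\mathbf B_l$ are contractions of rank at most $r$. Thus $\Omega_{11}-I$ stays in a bounded subset of a fixed finite-dimensional space of Hilbert-Schmidt operators. Since $\kappa^{-1}I\le\Omega_{11}\le\kappa I$, both $\Theta$ and $\Omega_{11}^{-1}-I$ stay in a fixed compact set of Hilbert-Schmidt operators.

The expected squared norm of the rows of $\Omega_{12}X_2$ after the $j$th is at most $c\sum_l\sum_{i>j}\|A_l^*f_i\|^2$. This tends to zero as $j\to\infty$, uniformly in $S$ and $\mathcal D$. Hence both terms of $Y$ are tight in $\ell^2\otimes\mathbb R^r$.

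Put $X^0=[Z,X_2]$ and $M=M(X_2)$. The Schur complement formula gives $\mathbf H=(X_1^\top MX_1)^{-1}$. Define
$$\mathbf H^0=(Z^\top MZ)^{-1},$$
which is the same function of $X^0$ as $\mathbf H$ is of $X$. Its law is orthogonally invariant, because $Z$ is independent of $M$.

*Step 2: the size of $\Delta$.* Put $\delta=\Delta/\|\mathbf H^0\|\le1$. For distinct $a,b\le r$, let $M^b$ be the residual operator of $X^0$ with column $b$ deleted, and define $M^{ab}$ by deleting both columns. These arrays are admissible, so Lemma 9 and (8) apply to them. Schur complements give
$$H^0_{bb}=\frac1{Z_b^\top M^bZ_b},\qquad\frac{H^0_{ab}}{H^0_{aa}}=-\frac{Z_a^\top M^{ab}Z_b}{Z_b^\top M^{ab}Z_b}. \tag{11}$$
Given $M^{ab}$ and $Z_b$, the last numerator is centered Gaussian with variance $\|M^{ab}Z_b\|^2$. In particular, it is almost surely nonzero, so $\Delta\ge|H^0_{ab}|>0$. By Lemma 5(a), $\|M^{ab}\|_2=O_P(|Z_a^\top M^{ab}Z_b|)$. The last denominator is $O_P(\operatorname{tr}M^{ab})$. Also, $\|\mathbf H^0\|=O_P(H^0_{aa})$ by Lemma 5(c). Together these give
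$$1/\beta(M^{ab})=O_P(\delta).$$
Lemma 9 now yields $1/\delta=o_P(S)$, which is the second part of (9).

Since $0\le M^b\le M^{ab}$ and their difference has rank one, we have $\beta(M^{ab})\le\beta(M^b)+1\le2\beta(M^b)$. Therefore
$$1/\beta(M^b)=O_P(\delta). \tag{12}$$

*Step 3: comparison.* Regress the columns of $Y$ on those of $Z$ with respect to the form $M$. The coefficient matrix is $\mathbf R=\mathbf H^0Z^\top MY$, and
$$\mathbf H^{-1}=(\mathbf I+\mathbf R)^\top(\mathbf H^0)^{-1}(\mathbf I+\mathbf R)+\mathbf Q,\qquad\mathbf Q=Y^\top M(X^0)Y\ge0. \tag{13}$$
Eliminating all columns other than $Z_b$ shows that, for any $a,b\le r$,
$$R_{ba}=\frac{Z_b^\top M^bY_a}{Z_b^\top M^bZ_b}.$$
Write $Y_a=\Theta_{ab}Z_b+y$, where $\Theta_{ab}$ is a block of $\Theta$. Then $y$ is tight, and $(y,M^b)$ is independent of $Z_b$. Given this pair, the numerator has mean $\operatorname{tr}(M^b\Theta_{ab})$ and variance at most $2\|M^b\Theta_{ab}\|_2^2+\|M^by\|^2$. By (8), the numerator is $o_P(\|M^b\|_2)$. Lemma 5(a) and (12) then give $\|\mathbf R\|=o_P(\delta)$.

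Next, $M(X^0)\le M^b$ and (8) give $\|\mathbf Q\|=o_P(\|M^b\|_2)$. Lemma 5 and (11) give $\|\mathbf H^0\|=O_P(1/\operatorname{tr}M^b)$. Hence $\|\mathbf Q\|\,\|\mathbf H^0\|=o_P(\delta)$.

The matrix $\mathbf H'=(\mathbf I+\mathbf R)^{-1}\mathbf H^0(\mathbf I+\mathbf R)^{-\top}$ differs from $\mathbf H^0$ by $o_P(\Delta)$. By (13), $0\le\mathbf H'-\mathbf H\le\mathbf H'\mathbf Q\mathbf H'$, and the last matrix also has norm $o_P(\Delta)$. This proves (9).

*Step 4: change of measure.* The covariance $\Sigma^0$ of $X^0$ satisfies (2). The difference $\Sigma-\Sigma^0$ consists of the blocks of $\Sigma-I$ that involve $\ell^2\otimes\mathcal D$, so (1) gives $\|\Sigma-\Sigma^0\|_2\le c$. Thus the eigenvalues $\lambda_i$ of $(\Sigma^0)^{-1/2}\Sigma(\Sigma^0)^{-1/2}$ lie in $[\kappa^{-2},\kappa^2]$ and satisfy $\sum_i(\lambda_i-1)^2\le c$.

The two Gaussian laws are therefore equivalent. With $\epsilon=\kappa^{-2}$, the moment of order $1+\epsilon$ of the likelihood ratio, under the law of $X^0$, equals
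$$\prod_i\lambda_i^{-\epsilon/2}\big(1-\epsilon(\lambda_i-1)\big)^{-1/2}.$$
The logarithm of each factor is $O((\lambda_i-1)^2)$, so the product is bounded. Hölder's inequality gives (10) with $\alpha=\epsilon/(1+\epsilon)$. ∎

### 4.3 Proof of Theorem 7

Put $\mathbf u^\circ=\mathbf P\mathbf u$ and $\mathbf e_t^\circ=\mathbf P\mathbf e_t$. The coefficients of (4) are $p_t=\mathbf e_t^{\circ\top}\boldsymbol\Gamma^{-1}\mathbf u^\circ$, and
$$u^\circ_t=\eta^{S-t}+O(1/S). \tag{14}$$

*Step 1: bounds for all coefficients.* Write
$$\mathbf p=\theta\mathbf u^\circ+\mathbf q,\qquad\theta=\mathbf u^{\circ*}\boldsymbol\Gamma^{-1}\mathbf u^\circ/\|\mathbf u^\circ\|^2 .$$
Let $j\in\{0,S\}$ and $0\le t\le S$. Apply Proposition 10 to a four-dimensional space containing $\Re\mathbf u^\circ$, $\Im\mathbf u^\circ$, $\mathbf e_j^\circ$ and $\mathbf e_t^\circ$.

Since $\theta$ lies between the extreme eigenvalues of $\mathbf H$, we have $|q_t|\le c\Delta(\mathbf H)$. Also $|p_j|\ge|\mathbf e_j^{\circ\top}\mathbf H\,\Re\mathbf u^\circ|$, and the norms of these two real vectors are bounded below for large $S$. Lemma 5(c) and (10) give
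$$\mathbb P(|q_t|\ge\lambda|p_j|)\le c\lambda^{-\alpha/8}\qquad(\lambda>0). \tag{15}$$
In particular, $p_0p_S\ne0$ almost surely. By Lemma 4 and Proposition 6, the Ritz values converge in law to the zeros $\mathcal Z_S$ of $p$. The coefficients of $p$ sum to zero, so $1\in\mathcal Z_S$.

Lemma 5(c) and (9) give $\Delta=O_P(|p_j|)$ and $\theta=o_P(S\Delta)$. Combining these with a union bound in (15), we obtain
$$\theta=o_P(S|p_j|),\qquad\max_t\ (t+1)^{-16/\alpha}|q_t|=O_P(|p_j|). \tag{16}$$
For fixed $\rho<1$, (14) gives $\sum_t|u_t^\circ|\rho^t=O(1/S)$. Thus, on $|z|\le\rho$, the contribution of $\theta\mathbf u^\circ$ to $p(z)/p_0$ tends to zero in probability. The contribution of $\mathbf q$ has tails that are uniformly small in probability.

It follows that convergence in law of every finite set of ratios $p_t/p_0$ implies convergence in law of $p/p_0$, locally uniformly on $\mathbb D$. Hurwitz's theorem then gives convergence of the zeros.

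*Step 2: finitely many coefficients.* Fix $L\ge1$. Let $\mathcal U$ be the real span of $\Re\mathbf u^\circ$ and $\Im\mathbf u^\circ$. If $\eta$ is real, the second vector vanishes. Otherwise the two vectors are uniformly linearly independent, as their last two coordinates show.

By (14), each of $\mathbf e_0^\circ,\dots,\mathbf e_L^\circ$ has a projection of size $O(1/S)$ onto $\mathcal U$. Their inner products are $\delta_{st}-1/m$. So there are orthonormal vectors $\mathbf d_0,\dots,\mathbf d_L\in\mathcal E$, orthogonal to $\mathcal U$, with $\mathbf d_t=\mathbf e_t^\circ+O(1/S)$ and with $\mathbf e_t^\circ$ in $\mathcal D:=\mathcal U\oplus\operatorname{Span}\{\mathbf d_0,\dots,\mathbf d_L\}$.

Apply Proposition 10 to $\mathcal D$, and put $y_t=\mathbf d_t^\top\mathbf H^0\mathbf u^\circ$. Both parts of (9) together give $p_t=y_t+o_P(\Delta)$. We have $|y_t|\le c\Delta$ by orthogonality, and $\Delta=O_P(|y_0|)$ by Lemma 5(c). Hence
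$$p_t/p_0-y_t/y_0=o_P(1)\qquad(0\le t\le L). \tag{17}$$
Conjugating $\mathbf H^0$ by orthogonal maps that fix $\mathcal U$ pointwise shows that the law of $\mathbf y=(y_0,\dots,y_L)$ is invariant under $O(L+1)$.

If $\eta$ is real, then $\mathbf y$ is real and its direction is uniform. Thus $(y_t/y_0)_t$ has the law of $(\zeta_t/\zeta_0)_t$, and $p/p_0$ converges in law to $F_0/\zeta_0$. This proves (i).

If $\eta$ is not real, let $(a_t)_{t\ge0}$ be a subsequential limit of the tight sequences $(p_t/p_0)_t$. By (17), the complex line through $(a_0,\dots,a_L)$ has an $O(L+1)$-invariant law for each $L$. Every complex line contains a vector $\mathbf o+\mathrm i\tau_L\mathbf o'$, where $\mathbf o,\mathbf o'$ are real and orthonormal and $0\le\tau_L\le1$. To find it, choose the phase so that the sum of the squared coordinates is nonnegative.

By invariance, the law of the line is unchanged if we take $(\mathbf o,\mathbf o')$ to be a uniformly random orthonormal pair independent of $\tau_L$. Let $L\to\infty$ along a subsequence on which $\tau_L$ converges in law to some $\tau$. Any fixed number of coordinates of $\sqrt L(\mathbf o,\mathbf o')$ converge to independent standard Gaussian variables. Thus $(a_t)_t$ has the law of $\big((\zeta_t+\mathrm i\tau\zeta_t')/(\zeta_0+\mathrm i\tau\zeta_0')\big)_t$. This proves (ii).

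*Step 3: the remaining zeros.* By (14) and (16),
$$D:=\log\frac{\sum_t|p_t|}{\sqrt{|p_0p_S|}}=O_P(\log S).$$
Jensen's formula gives $\sum_{z\in\mathcal Z_S}\big|\log|z|\big|\le2D$. By the theorem of Erdős and Turán (1950), the proportion of zeros in any sector differs from its normalized angle by at most $16\sqrt{D/S}$. These two bounds prove (iii). ∎

### 4.4 Kernels with polynomial eigenvalue decay

Suppose that $\sigma_i\asymp i^{-a}$ for some $a>1$. By the min-max principle, this holds for Sobolev kernels on a torus when the density of $\pi$ is bounded above and away from zero. In this case we can also identify the limit for complex shifts.

**Proposition 11.** *Suppose that Assumption 1 holds and $\sigma_i\asymp i^{-a}$. Then the convergence in Theorem 7(ii) holds along the full sequence, and $\tau$ is the constant determined by*
$$\frac{1-\tau^2}{1+\tau^2}=\frac{|\gamma|^2-1}{|\gamma^2-1|}.$$
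*Moreover, for both methods, $\max_{z\in\mathcal Z_S}|z|\to1$ in probability.*

For example, $\gamma=1+\mathrm i$ gives $\tau=(\sqrt5-1)/2$. The proof uses the following bound.

**Lemma 12.** *Let $\sigma_i\asymp i^{-a}$, and let $X$ be a Gaussian array with $n$ columns that satisfies (2). With probability at least $1-ce^{-n/c}$,*
$$M(X)\le c\operatorname{diag}\big(\max(i,n)^{-a}\big).$$
*On this event, $\|M\|\le cn^{-a}$, $\|M\|_2\asymp n^{1/2-a}$ and $\operatorname{tr}M\asymp n^{1-a}$.*

**Proof of Proposition 11.** Use the notation of the proof of Proposition 10. By Lemma 12, $\|M\|/\|M\|_2\to0$ and $\beta(M)\to\infty$ in probability. Diagonalize $M$ and apply Lyapunov's central limit theorem conditionally on $M$. This shows that
$$\boldsymbol\Xi_S=\big(Z^\top MZ-(\operatorname{tr}M)\mathbf I\big)/\|M\|_2$$
converges in law to a symmetric Gaussian matrix with independent standard entries above the diagonal. Also,
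$$(\operatorname{tr}M)\,\mathbf H^0=\mathbf I-\beta(M)^{-1}\big(\boldsymbol\Xi_S+o_P(1)\big). \tag{18}$$
Up to a common factor, the variables $y_t$ in (17) are therefore $\mathbf d_t^\top\boldsymbol\Xi_S\mathbf u^\circ+o_P(1)$. They converge to independent copies of a centered complex-valued Gaussian variable $y$ with
$$\mathbb E|y|^2=(1-|\eta|^2)^{-1},\qquad\mathbb Ey^2=(1-\eta^2)^{-1}.$$
Such a variable has the law of a constant multiple of $\zeta_0+\mathrm i\tau\zeta_0'$, where $(1-\tau^2)/(1+\tau^2)=|\mathbb Ey^2|/\mathbb E|y|^2$. This gives the formula.

By (9) and (18), $q_{S-t}=o_P(\theta)$ for fixed $t$. Hence $\theta/p_S\to1$ and $p_{S-t}/p_S\to\eta^t$ in probability. A union bound in (15), with $j=S$ and the indices reversed, controls the tails. So $z^Sp(1/z)/p_S$ converges in probability to $(1-\eta z)^{-1}$, locally uniformly on $\mathbb D$. This limit has no zeros, and $1\in\mathcal Z_S$, which proves the last claim. ∎

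### 4.5 Sharpness of the Hilbert-Schmidt condition

**Proposition 13.** *For every $s>2$, there are a system on the circle and a kernel such that $\|T\|<1$ and $T$ belongs to the Schatten class of order $s$, but for the Arnoldi method $\mathcal Z_S\cap\mathbb D$ converges in law to the empty set.*

Since $F_0$ has zeros with positive probability, Theorem 7(i) fails for this system.

**Proof.** Choose $a$ with $\max(1/s,1/4)<a<1/2$. Let $h$ be the identity, and let the noise have Fourier coefficients $(1+|j|)^{-a}$. This even sequence is convex and decreases to zero for $j\ge0$, so it comes from a probability density (Katznelson, 2004, Theorem I.4.1). Take $k(x,y)=\sum_j(1+j^2)^{-1}e^{\mathrm ij(x-y)}$.

Then $\pi$ is uniform, and the $f_i$ are trigonometric functions. We have $\sigma_i\asymp i^{-2}$ and $T=\operatorname{diag}(\lambda_i)$, with $\lambda_i\asymp i^{-a}$ and $\|T\|=2^{-a}$. Proposition 6 applies, and $p_S>0$. The rows of $X$ are independent, and row $i$ has inverse covariance
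$$(1-\lambda_i^2)^{-1}(\mathbf I-\lambda_i\mathbf U)(\mathbf I-\lambda_i\mathbf U^\top)=\mathbf I-\lambda_i(\mathbf U+\mathbf U^\top)+O(\lambda_i^2). \tag{19}$$

For $t<S$, orthonormalize $\mathbf e_S^\circ,\mathbf e_t^\circ$ in this order to obtain $\mathbf e,\mathbf d$. Write $X=[y,y',X_2]$ with $y=X\mathbf e$ and $y'=X\mathbf d$, and put $M=M(X_2)$. As in (11),
$$\frac{p_t}{p_S}=-\frac1S-\big(1+O(1/S)\big)\frac{y^\top My'}{y'^\top My'} .$$
Let $\chi_t=1$ for $t\in\{0,S-1\}$, and $\chi_t=0$ otherwise. By (19), the conditional covariance of $y_i$ and $y_i'$ given $X_2$ is $\lambda_i(\chi_t+O(1/S))+O(\lambda_i^2)$. Their conditional variances are comparable to one. Their conditional means $\bar y_i,\bar y_i'$ are centered Gaussian variables with variance $O(\lambda_i^2)$.

Each of the following estimates holds with probability $1-O(S^{-2})$, uniformly in $t$. Lemma 12 gives $\operatorname{tr}(MT^2)=O(S^{-1-2a})$ and $\|M\|_2=O(S^{-3/2})$. The same lemma and Bernstein's inequality give
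$$\bar y^\top M\bar y+\bar y'^\top M\bar y'=O(S^{-1-2a}\log S).$$
Given $X_2$, the terms of $y^\top My'$ and $y'^\top My'$ that are linear or quadratic in $y-\bar y$ and $y'-\bar y'$ deviate from their means by $O(S^{-3/2}\log S)$. This follows from Gaussian tail bounds and the Hanson-Wright inequality (Vershynin, 2018, Theorem 6.2.1). Since $a>1/4$, we conclude that
$$y^\top My'=\chi_t\operatorname{tr}(MT)+O(S^{-3/2}\log S),\qquad y'^\top My'\asymp S^{-1}.$$
Finally, $\operatorname{tr}(MT)\asymp S^{-1-a}$. The upper bound comes from Lemma 12. The lower bound comes from interlacing, since $T^{1/2}MT^{1/2}$ differs from $TC$ by an operator of rank at most $S$.

A union bound over $t$ shows that, with probability tending to one,
$$|p_0/p_S|\asymp|p_{S-1}/p_S|\asymp S^{-a},\qquad\max_{0<t<S-1}|p_t/p_S|=O(S^{-1/2}\log S).$$
Since $a<1/2$, the function $p/p_0$ tends to $1$ in probability, locally uniformly on $\mathbb D$. ∎

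## 5 Connection to Existing Results

Hashimoto et al. (2020) take the limits in the same order as we do. Their convergence results assume that the limiting Krylov subspaces become dense. Under Assumption 1 this hypothesis fails, so Theorem 7 does not contradict them. They observe in their Section 4.3 that the averages can become nearly linearly dependent for large $N$, and Proposition 6 gives the limit in that situation. The effect is unrelated to unboundedness. For instance, Theorem 7 covers $x_{t+1}=ax_t+\xi_t$ with $0<|a|<1$, Gaussian noise and the Gaussian kernel, where $K$ is bounded.

Their pseudo-code groups the data modulo $S$, whereas their main text uses $S+1$. That variant has a simpler limit. There $v_S-v_0=O(1/N)$, while the proof of Proposition 6 shows that the pseudoinverse of $[v_0,\dots,v_{S-1}]$ has norm $O_P(\sqrt N)$. Hence the Arnoldi characteristic polynomial tends to $z^S-1$. This resembles the observation of Chen et al. (2012) that mean subtraction forces the eigenvalues of dynamic mode decomposition to be roots of unity.

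The closest earlier limit theorems concern clustering on the unit circle. It has been proved for fitted autoregressions of growing order (Onatski and Uhlig, 2012), for Hankel dynamic mode decomposition under a condition on the spectral density (Korda et al., 2020), and for Padé approximants of random series (Dostoglou and Valettas, 2024). Theorem 7(iii) is of this type, and its deduction from coefficient bounds follows Hughes and Nikeghbali (2008). Such a statement is insensitive to $o(S)$ eigenvalues, so it allows every true eigenvalue to survive as an outlier inside the circle. Parts (i) and (ii) determine the law of these outliers and exclude that possibility. We know of no earlier result of this kind for a kernel estimator of a transfer operator.

The Arnoldi polynomial is given by the coefficients of an unregularized regression. For independent, identically distributed Gaussian columns, rotation invariance of these coefficients is immediate. The work in Proposition 10 lies in retaining it under temporal dependence, for an arbitrary summable positive sequence $\sigma_i$. The index $\nu$ in Lemma 9 and the estimate in Lemma 5(b) are adapted from Bartlett et al. (2020). Nakakita and Imaizumi (2022) extend that theory to time series. Both papers bound prediction risk, while we need the joint law of individual coefficients.

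Other kernel methods do have spectral guarantees, based on regularization (Kostic et al., 2023) or on residuals (Boullé et al., 2025). The next section applies the first of these ideas to the averaged vectors.

## 6 Recovery of Eigenvalues by Regularization

One might suspect that averaging has destroyed the information about the spectrum. The usual consistency argument for regularized kernel estimators shows that it has not. For $\lambda>0$, define
$$\mathbf G_c=\frac Nm\mathbf P\mathbf G\mathbf P,\qquad\mathbf K_\lambda=\mathbf U^\top\mathbf G_c(\mathbf G_c+\lambda\mathbf I)^{-1}.$$

**Proposition 14.** *Under Assumption 1, for every $\epsilon>0$,*
$$\lim_{\lambda\to0}\ \limsup_{S\to\infty}\ \limsup_{N\to\infty}\ \mathbb P\big(d_H(\varLambda(\mathbf K_\lambda),\varLambda(T))>\epsilon\big)=0,$$
*where $d_H$ is the Hausdorff distance.*

**Proof.** Put $V_c=(N/m)^{1/2}V\mathbf P$ and $B_j=V_c\mathbf U^{-j}V_c^*$ for $j=0,1$. The matrix $\mathbf K_\lambda$ has the same nonzero eigenvalues as $B_1(B_0+\lambda I)^{-1}$, and both spectra contain zero.

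Let $N\to\infty$, as in the proof of Proposition 6. For real $\psi,\psi'\in\mathcal H_k$, put $f=J^*\psi$ and $f'=J^*\psi'$. In the limit,
$$\langle\psi,B_j\psi'\rangle=m^{-1}f^\top X\mathbf U^{-j}X^\top f' .$$
The trace of $\mathbf U^l$ on $\mathcal E$ is $m-1$ if $m$ divides $l$, and is $-1$ otherwise. By (1), the displayed variable therefore has mean $\langle f,T^{*j}f'\rangle+O(\|f\|\|f'\|/m)$. By (2), its variance is at most $2\kappa^2\|f\|^2\|f'\|^2/m$. Summing over an orthonormal basis shows that $\|B_j-JT^{*j}J^*\|_2\to0$ in probability as $S\to\infty$.

The limit $JT^*J^*(JJ^*+\lambda I)^{-1}$ has the same spectrum as $T^*J^*J(J^*J+\lambda I)^{-1}$. The latter tends to $T^*$ in norm as $\lambda\to0$, because $J$ is injective and $T$ is compact. The spectrum is continuous under norm convergence of compact operators, and $\varLambda(T^*)=\varLambda(T)$ since $T$ is real. ∎

## 7 Conclusion and Future Work

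We determined the limiting Ritz values of the kernel Arnoldi and shift-invert Arnoldi methods for systems satisfying Assumption 1. One Ritz value tends to $1$, almost all approach the unit circle, and those that stay inside become zeros of a Gaussian power series. The same Gram matrix yields the true spectrum after regularization.

Our results concern the iterated limit, and we have not estimated how fast $N$ must grow with $S$. The behavior without averaging is different. For $N=1$ and the Laplacian kernel on $\mathbb R$, the projection of $\phi(x_S)$ involves only its adjacent sample points, so the Arnoldi polynomial has at most three terms. For nonreal shifts, we identified $\tau$ only under polynomial eigenvalue decay. We also leave open whether the fine positions of the Ritz values near the circle retain information about the dynamics, and we make no claim about the performance of the methods in anomaly detection.

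## Appendix A. Proofs

### Proof of Lemma 2

Let $q$ be the density of the noise. An invariant law exists by Doeblin's condition in the first case, and by the Foster-Lyapunov criterion in the second (Meyn and Tweedie, 2009). It has a positive density, also denoted by $\pi$. The operator $T$ is Hilbert-Schmidt if
$$\iint q(y-h(x))^2\,\frac{\pi(x)}{\pi(y)}\,dx\,dy<\infty. \tag{20}$$
In the first case, this follows from $\pi\ge\inf q>0$ and $q\in L^2$.

In the second case, we may center the noise. Suppose first that $h(x)=\mathbf Ax$, and let $\mathbf V$ be the stationary covariance. Since $\mathbf V-\mathbf A\mathbf V\mathbf A^\top>0$, the matrix $\mathbf A$ is a strict contraction for the inner product defined by $\mathbf V^{-1}$. Let $\mathbf A^\dagger$ be its adjoint for this inner product. The integrand in (20) is the product of the forward and backward transition densities. It is thus a multiple of $e^{-Q(x,y)}$, where the quadratic form $Q\ge0$ vanishes only if $y=\mathbf Ax$ and $x=\mathbf A^\dagger y$. These equations force $x=y=0$, so $Q$ is positive definite.

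In general, the stationary variable $h(x_0)$ differs by a bounded amount from $\sum_{j\ge1}\mathbf A^j\xi_{-j}$. For $v$ in a bounded set and small $\epsilon>0$,
$$c_\epsilon^{-1}q(u)^{1+\epsilon}\le q(u-v)\le c_\epsilon\,q(u)^{1-\epsilon}.$$
Hence $\pi(y)=\mathbb Eq(y-h(x_0))$ lies between multiples of two centered Gaussian densities whose covariances tend to $\mathbf V$ as $\epsilon\to0$. The integrand in (20) is then bounded by a multiple of $e^{-Q_\epsilon}$, where $Q_\epsilon\to Q$. For small $\epsilon$ this is integrable.

In both cases $T$ is compact, so its norm is attained at some $f\ne0$. If the norm were one, then $f(x_1)=Tf(x_0)$ almost surely. The law of $(x_0,x_1)$ is equivalent to $\pi\otimes\pi$, so $f$ would be constant, and hence zero. Thus $\|T\|<1$. ∎

### Proof of Lemma 4

In the basis $v_0,\dots,v_{S-1}$, the Arnoldi estimate is a companion matrix. Its characteristic polynomial $p$ satisfies $V\mathbf p\perp v_0,\dots,v_{S-1}$. Hence $\mathbf G\mathbf p$ is a multiple of $\mathbf e_S$.

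For the shift-invert method, $w_j$ is the image under $V$ of the polynomial $(\gamma-z)^j$. Let $\sum_{j=1}^Sa_jw_j$ be the projection of $w_0$, and put $p(z)=1-\sum_ja_j(\gamma-z)^j$. Then $V\mathbf p\perp V\mathbf q$ for every polynomial $q$ of degree at most $S$ with $q(\gamma)=0$. Hence $\mathbf G\mathbf p$ is a nonzero multiple of $(\bar\gamma^t)_t$, and thus of $\mathbf u$.

The characteristic polynomial of $\tilde{\mathbf L}$ is
$$\lambda^S-\sum_ja_j\lambda^{S-j}=\lambda^Sp(\gamma-1/\lambda).$$
Since $p$ has degree $S$, we have $a_S\ne0$. So $\tilde{\mathbf L}$ is invertible, and the eigenvalues of $\gamma\mathbf I-\tilde{\mathbf L}^{-1}$ are the zeros of $p$. ∎

### Proof of Lemma 5

(a) The formula for the Laplace transform of a Gaussian quadratic form gives
$$\mathbb Ee^{-\lambda y^\top Hy}\le\det(I+2\lambda H/\kappa)^{-1/2}\le(1+2\lambda\operatorname{tr}H/\kappa)^{-1/2}.$$
Apply Markov's inequality with $\lambda=1/(\epsilon\operatorname{tr}H)$.

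(b) For a unit vector $\mathbf x$, the variable $\mathbf x^\top\mathbf A\mathbf x$ is a weighted sum of independent $\chi_1^2$ variables. The weights are at most $\kappa a_*$, and their sum lies in $[a/\kappa,\kappa a]$. Use Bernstein's inequality and a union bound over a $1/4$-net of the sphere with at most $9^n$ points. This gives
$$\|\mathbf A-\mathbb E\mathbf A\|\le c\big(\sqrt{naa_*}+na_*\big)$$
with probability at least $1-2e^{-n}$. Both claims follow for large enough $b$.

(c) Condition on the eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. We may take $\mathbf H$ to be diagonal and rotate the vectors by a uniformly random orthogonal matrix. The second bound then follows from $\mathbf a^\top\mathbf H\mathbf a\ge a_1^2\lambda_1$.

For the first bound, choose orthonormal $\mathbf x,\mathbf y$ whose span contains $\mathbf a$ and $\mathbf b$, and rotate them as well. Given $\mathbf y$, the variable $\mathbf x^\top\mathbf H\mathbf y$ is a coordinate of a uniform unit vector in $\mathbb R^{r-1}$, multiplied by
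$$\|\mathbf H\mathbf y-(\mathbf y^\top\mathbf H\mathbf y)\mathbf y\|=\Big(\sum_{i<j}y_i^2y_j^2(\lambda_i-\lambda_j)^2\Big)^{1/2}\ge|y_1y_r|\,\Delta(\mathbf H).$$
So $|\mathbf x^\top\mathbf H\mathbf y|>\epsilon^3\Delta(\mathbf H)$ outside an event of probability at most $c\epsilon$.

Now rotate $\mathbf a$ and $\mathbf b$ within this plane by an independent uniform angle $\vartheta$, which preserves their joint law. Then $\mathbf a^\top\mathbf H\mathbf b$ takes the form $A+B\cos(2\vartheta+\vartheta_0)$, with $B\ge|\mathbf x^\top\mathbf H\mathbf y|$. Its modulus is at most $\epsilon B$ with probability at most $c\sqrt\epsilon$. Replacing $\epsilon^4$ by $\epsilon$ gives the claim. ∎

### Proof of Lemma 12

Let $\nu=\lfloor n/b\rfloor$, and let $\mathbf X_\nu$ consist of the first $\nu$ rows of $X$. Apply Lemma 5(b) to the columns of $\mathbf X_\nu$, and then to the remaining rows of $X$. With the stated probability,
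$$\mathbf X_\nu\mathbf X_\nu^\top\ge\frac n{2\kappa}\mathbf I,\qquad\Big\|\sum_{i>\nu}\sigma_i\mathbf g_i\mathbf g_i^\top\Big\|\le cn^{1-a}.$$
Given $y\in\ell^2$, we can therefore choose $\mathbf w$ such that $X\mathbf w$ agrees with $y$ in the first $\nu$ coordinates and $\|\mathbf w\|^2\le(2\kappa/n)\sum_{i\le\nu}y_i^2$. Then
$$y^\top My\le\|C^{1/2}(y-X\mathbf w)\|^2\le2\sum_{i>\nu}\sigma_iy_i^2+cn^{-a}\sum_{i\le\nu}y_i^2 .$$
This proves the operator inequality and the three upper bounds. The lower bounds follow from (5). ∎
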